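# What User Inputs Are Worth in Online Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy an online Electric Vehicle (EV) scheduler can guarantee when battery demands are hidden and drivers' reports may be Out-of-Distribution (OOD). For general convex charging networks, we characterize every guarantee that a randomized scheduler can give as a function of each session's report error. One family of deterministic schedulers attains all of them. This yields an exact consistency–robustness frontier and the optimal ratio under bounded errors. It also shows that hidden demands lower the optimal competitive ratio from $1-1/e$ to exactly $1/2$. On structured networks the loss disappears. A lottery that reads no user input achieves $1-1/e$ on every radial network, even with unknown charging curves, and approaches this ratio on large three-phase networks. No scheduler does better under unknown solar supply, even if it knows every session in advance.

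## I. Introduction

Workplace charging stations often have more chargers than their transformers and solar panels can supply at once. Sharing the power well seems to require knowing how much energy each vehicle needs and when it will leave. The station observes neither. The Adaptive Charging Network (ACN) at Caltech asks drivers for both numbers and passes them to Model Predictive Control (MPC) [2]. These reports are often far from the truth [3], and learned predictions can fail when charging behavior shifts.

Li and Sun [1] made this difficulty the subject of OOD-aware charging. They combine a learned policy with MPC in a model where battery capacities are unknown. Their guarantee has an additive term proportional to the perturbation bound, and it assumes that the learned Q-values err by $o(T)$. They give no lower bound and leave three-phase networks for future work. A more basic question therefore remains:

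*What is the best guarantee that any scheduler can give as a function of the error in its user inputs?*

**Main Contributions.** We answer this question for delivered energy, measured against the offline optimum. The answer has two parts.

*A complete characterization on convex networks.* Theorem IV.1 describes all achievable error-dependent guarantees. Three consequences are:

- With arbitrary reports, the optimal ratio is exactly $1/2$, even for randomized schedulers.
- If demands are known within a factor $\Lambda$, the optimal ratio is $1-1/\bigl(1+\Lambda(e^{1/\Lambda}-1)\bigr)$.
- If misreported sessions are credited at rate $r\le 1/2$, the best rate for correctly reported sessions is $1-(1-r)e^{-(1-2r)/(1-r)}$.

*Optimal scheduling without user inputs on structured networks.* A lottery achieves $1-1/e$ on radial networks. It achieves $1-1/e-O(\sqrt{k/N})$ on any network that constrains $k$ aggregate loads and can always power $N$ chargers (Theorem IV.2). When $k/N$ is large, the optimal ratio falls to $1/2$. Perfect knowledge of all sessions cannot improve on $1-1/e$, even with a single shared power limit (Theorem IV.3).

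**Related Literature.** Three lines of work are closest.

*1) Competitive EV charging.* Alinia *et al.* [5] obtain ratio $1/2$ for partial charging under local and global peak limits. They allow session-dependent values but assume correct demands and deadlines. Chen *et al.* [6] study feasibility with extra capacity, also with correct inputs.

*2) Online allocation with unknown budgets.* With known budgets, $1-1/e$ is optimal for matching [7] and AdWords [8], and it extends to convex feasible sets [9]. Our Algorithm 1 uses the smoothing idea of [8]–[10]. With unknown budgets, Udwani [11] shows that deterministic algorithms cannot beat $1/2$, while randomization achieves $0.522$ for AdWords. Random ranking achieves $1-1/e$ for binary or decomposable bids [11]–[13]. Liang *et al.* [14] show that no perturbed ranking rule achieves $1-1/e$ for AdWords, and conjecture that no algorithm does. We show that for general convex sets randomization gains nothing over $1/2$. Our hard sets are not AdWords instances, so their conjecture is not addressed.

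Our lottery is the perturbation of [15], and its price analysis adapts [16]. That duplicating agents averages out the random ranks appears in [14]. The guarantees for polymatroids, hidden charging curves and low-dimensional convex networks are new here. Ebenlendr and Sgall [17] prove a $1-1/e$ barrier for requests with interval neighborhoods; see [18] for recent work on that model. Theorem IV.3 realizes such a barrier using only a shared supply and equal charger limits.

*3) Learning-augmented algorithms.* Q-value advice is studied in [1], [4]. Advice about allocations, with known capacities, is studied in [19]–[21]. Specifying a whole error profile follows [22]. In our setting the capacities themselves are the untrusted predictions.

### Nomenclature Table

| Symbol | Meaning |
|---|---|
| $n,\ T$ | Numbers of sessions and time slots |
| $\kappa_j,\ \hat\kappa_j,\ s_j$ | True demand, reported demand, and error ratio $\kappa_j/\hat\kappa_j$ |
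| $b_{tj},\ x_{tj},\ X_j$ | Energy delivered in slot $t$, before slot $t$, and in total |
| $u_{tj},\ v_{tj}$ | Charging curve and current acceptance limit |
| $P_t$ | Network constraint set |
| $k,\ N$ | Network dimension and firm capacity |
| $g,\ w$ | Error profile and weight function |

**Notation and Conventions.** For $b\ge0$ we write $|b|=\sum_j b_j$ and $b(A)=\sum_{j\in A}b_j$. Vector inequalities are coordinatewise, and sets are identified with their indicator vectors. Section II gives the model and Section III the algorithms. Section IV states the theorems, Section V applies them, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. EV Charging with Untrusted User Inputs

*1) Charging states and actions.* One unit of energy is what a charger delivers in one slot at full rate. In slot $t$, session $j$ can accept at most $v_{tj}=u_{tj}(x_{tj})$. The scheduler chooses $b_t$ subject to
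$$b_t\in P_t,\qquad 0\le b_t\le v_t,\qquad x_{t+1}=x_t+b_t,\qquad x_0=0. \tag{1}$$
The set $P_t$ encodes line limits and the available grid and solar power. Outside a session's parking window, $u_{tj}\equiv0$. A battery is *ideal* if $u_{tj}(x)=\min\{1,(\kappa_j-x)^+\}$ within the window.

*2) Information.* On arrival, a driver or a learned model reports a demand $\hat\kappa_j>0$ and a departure time. Both may be wrong. In slot $t$ the scheduler observes $P_t$ and $v_t$. Observing $v_t$ idealizes the metering by which the ACN reclaims unused current [2]. An ideal battery thus reveals its demand only when less than one unit remains. The instance is fixed before the scheduler draws its random bits.

*3) Charging objective.* Let $J(\pi)=\mathbb E\sum_jX_j$ be the energy delivered by scheduler $\pi$, and let $J^\star$ be the offline maximum under (1). The scheduler has *ratio* $\rho$ on a class of instances if $J(\pi)\ge\rho J^\star$ on all of them.

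This differs from the model in [1], which has ramp limits and a quadratic holding cost. Holding costs admit no bounded ratio without a further assumption, such as the linear lower bound on the optimal cost made in [1]. For example, let two vehicles each need one unit, and let one unit be available in the first slot only. If a random one of them then leaves, the online cost is $\Omega(T)$ and the offline cost is $O(1)$.

*4) Model assumptions.*

**Assumption 1.** Each $P_t\subset\mathbb R_+^n$ is nonempty, compact and convex. It is also down-closed: $0\le b'\le b\in P_t$ implies $b'\in P_t$.

**Assumption 2.** Each $u_{tj}:[0,\infty)\to[0,1]$ is nonincreasing, and $x+u_{tj}(x)$ is nondecreasing.

Down-closedness reflects that a vehicle may draw less than it is offered. Assumption 2 covers ideal batteries and batteries whose current tapers as they fill.

### B. Network Classes

A network is *polymatroidal* if each $P_t=\{b\ge0:b(A)\le f_t(A)\ \forall A\}$, where $f_t$ is nondecreasing and submodular with $f_t(\emptyset)=0$. This includes a single shared limit, as in [1]. It also includes every *radial* network, meaning a tree of feeders with a limit on the total load below each one.

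A network has *dimension* $k$ if $P_t=\{b\ge0:M_tb\in K_t\}$, where $M_t\in\mathbb R^{k\times n}$ and $K_t$ is closed and convex with $0$ in its interior. It has *firm capacity* $N$ if every $b\ge0$ with $|b|\le N$ lies in every $P_t$.

Three-phase limits [2] need not be polymatroidal. However, they depend only on the total load of each group of chargers sharing a feeder and a phase. Their dimension is at most the number of such groups.

### C. Scheduling Baseline

The *myopic* scheduler maximizes $|b_t|$ in each slot. It has ratio $1/2$, by Theorem IV.1 with $w\equiv1/2$.

Against arbitrary reports, no deterministic scheduler does better, and this includes MPC. We adapt the argument of [11]. Offer $n$ vehicles the limit $|b_t|\le1$ for $L$ slots, and let $Y\le L$ be the energy delivered. Give the least-served vehicle demand $L+1$ and let it leave. Give every other vehicle one more unit of demand than it has received, and let it stay for $L+n$ more slots. Then $J\le Y+n$ and $J^\star\ge L+Y-L/n$. Take $L\gg n\gg1$.

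## III. Two OOD-Aware EV Charging Algorithms

### A. Scheduling with Reports

A *weight function* is a nonincreasing map $w:[0,\infty)\to[0,1]$. The value $w(z)$ is the priority of a session that has received $z$ times its reported demand.

> **Algorithm 1: Weighted-Charging$(w)$.** In each slot, choose a feasible $b_t$ maximizing
> $$\Psi_t(b)=\sum_j\int_{x_{tj}}^{x_{tj}+b_j}w(y/\hat\kappa_j)\,dy .$$

### B. Scheduling without Reports

> **Algorithm 2: Lottery-Charging.** When session $j$ arrives, draw $\xi_j$ uniformly from $(0,1)$ and set $\omega_j=1-e^{\xi_j-1}$. In each slot, choose a feasible $b_t$ maximizing $\sum_j\omega_jb_j$.

Each algorithm solves one convex program per slot. Neither uses departure times, solar forecasts or the horizon.

## IV. Theoretical Guarantees

On a real charging day some reports are accurate and others are not. We therefore measure error session by session.

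**Definition IV.1 (Error profile).** A scheduler $\pi$ *guarantees* $g:(0,\infty)\to[0,1]$ if
$$J(\pi)\ge\sum_j g(s_j)X_j^\ast$$
for every instance with ideal batteries and every feasible schedule $b^\ast$, where $X_j^\ast=\sum_tb^\ast_{tj}$.

**Definition IV.2 (Consistency and robustness).** For $0\le r\le c\le 1$, a scheduler is *$c$-consistent and $r$-robust per session* if it guarantees the profile with $g(1)=c$ and $g(s)=r$ for $s\ne1$.

Such a scheduler has ratio $c$ when all reports are correct and ratio $r$ always. The definition is stronger than the usual one, because it also covers days on which only some reports are wrong.

For a weight function $w$, define
$$F_w(z)=\int_0^z(1-w(y))\,dy,\qquad g_w(s)=\min\Bigl\{\frac{F_w(s)}s,\ \inf_{0\le z<s}\Bigl(w(z)+\frac{F_w(z)}s\Bigr)\Bigr\}. \tag{2}$$

**Theorem IV.1.** *Under Assumption 1, Weighted-Charging$(w)$ guarantees $g_w$. Conversely, if any randomized scheduler guarantees $g$, then $g\le g_w$ for some weight function $w$. The converse holds even if all sessions share one known parking window.*

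The converse is the main technical result. Randomized algorithms beat $1/2$ in [11] by concentrating on a random subset of agents. Concentration also lets a scheduler discover hidden demands. A hard instance must make both uses ineffective, while the offline optimum still concentrates on the right sessions.

We hide those sessions in an exponentially long list of feasible charging patterns that shrinks at random. The lists grow from stage to stage fast enough that earlier discoveries are useless.

The next theorem shows that such instances need high dimension.

**Theorem IV.2.** *Let Assumptions 1 and 2 hold, and let $\pi$ be Lottery-Charging.*

*(a) On polymatroidal networks, $J(\pi)\ge(1-1/e)J^\star$.*

*(b) On networks of dimension $k$ and firm capacity $N$,*
$$J(\pi)\ge\bigl(1-1/e-C\sqrt{k/N}\bigr)J^\star ,$$
*where $C$ is an absolute constant.*

*(c) For every $\delta>0$ there is $C_\delta$ such that, for arbitrarily large $N$, no scheduler has ratio $1/2+\delta$ against arbitrary reports on networks of firm capacity $N$ and dimension at most $C_\delta N$.*

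The bounds in (a) and (b) do not depend on the horizon, the number of sessions or the size of the distribution shift. Their leading constant cannot be improved by any information about the sessions.

**Theorem IV.3.** *Let batteries be ideal and $P_t=\{b\ge0:|b|\le\gamma_t\}$, with $\gamma_t$ revealed in slot $t$. Suppose all arrivals, departures and demands are known in advance. Then no randomized scheduler has ratio above $1-1/e$. This remains true if $\gamma_t\ge N$ for any fixed $N$.*

On solar-powered radial networks, perfect user inputs therefore have no worst-case value.

## V. Case Studies

We evaluate the characterization in three settings on general convex networks with ideal batteries.

### A. Partly Correct Reports

**Corollary V.1.** *For $0\le r\le c\le1$, a $c$-consistent and $r$-robust per-session scheduler exists if and only if $r\le1/2$ and*
$$c\le1-(1-r)\exp\Bigl(-\frac{1-2r}{1-r}\Bigr). \tag{3}$$
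*The frontier is attained by $w(z)=\max\{r,\,1-(1-c)e^z\}$.*

| $r$ | 0 | 0.2 | 1/3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| best $c$ | 0.632 | 0.622 | 0.596 | 0.570 | 0.500 |

### B. Bounded Report Errors

**Corollary V.2.** *Let $\Lambda>1$. On instances with $\hat\kappa_j\le\kappa_j\le\Lambda\hat\kappa_j$ for all $j$, the optimal ratio is*
$$\rho(\Lambda)=\frac{\Lambda(e^{1/\Lambda}-1)}{1+\Lambda(e^{1/\Lambda}-1)} .$$
*With unrestricted reports it is $1/2$.*

For example, $\rho(2)\approx0.565$. A factor-two uncertainty already removes about half of the value of knowing the demands.

### C. A Learned Policy

Suppose the instance also contains suggested actions $y_t\in P_t$, with $y_t$ revealed in slot $t$. Call session $j$ *well advised* if $y_{tj}=b^\ast_{tj}$ for all $t$.

**Corollary V.3.** *Let $0\le r\le c\le1$. Some scheduler always satisfies*
$$J(\pi)\ge c\sum_{j\text{ well advised}}X_j^\ast+r\sum_{\text{other }j}X_j^\ast$$
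*if and only if $c+r\le1$.*

In this per-session sense, no method of combining suggested actions with a baseline improves on one initial coin toss.

## VI. Concluding Remarks

The worst-case value of user inputs depends on the network. It is zero on radial networks with unknown supply, and it vanishes as $k/N\to0$. On general convex networks it is described exactly by (2).

The results have limits. The hard instances are very large, and the sets used for Theorem IV.1 do not model ordinary wiring. Reports may still help at small stations and on typical days. We have not computed the constant in Theorem IV.2(b). Ramp limits, on-site storage, and the frontier when consistency is required only on fully correct days are not covered.

## Appendix

### A. Proof of Theorem IV.1

*Step 1. Achievability.* Run Algorithm 1. Let $z_j=X_j/\hat\kappa_j$, and let $S$ be the set of sessions that end fully charged. Let $b'_t$ equal $b_t^\ast$ outside $S$ and zero on $S$.

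A sufficiently short move from $b_t$ toward $b'_t$ is feasible. Indeed, $P_t$ is convex and down-closed, and the demand constraint is slack outside $S$. Optimality of $b_t$ gives
$$\sum_jd_j(b'_{tj}-b_{tj})\le0,$$
where $d_j$ is the right limit of $w$ at $x_{t+1,j}/\hat\kappa_j$ if $b'_{tj}\ge b_{tj}$, and the left limit otherwise.

Since $w$ is nonincreasing, $d_j\ge w(z_j+)$ and $\sum_jd_jb_{tj}\le\Psi_t(b_t)$. Also $\sum_t\Psi_t(b_t)=\sum_j(X_j-\hat\kappa_jF_w(z_j))$. Summing over $t$ gives
$$J\ge\sum_j\hat\kappa_jF_w(z_j)+\sum_{j\notin S}w(z_j+)X_j^\ast .$$

Now use $\hat\kappa_j\ge X_j^\ast/s_j$. A session in $S$ has $z_j=s_j$ and contributes at least $X_j^\ast F_w(s_j)/s_j$. Any other session has $z_j<s_j$ and contributes at least $X_j^\ast\bigl(w(z_j+)+F_w(z_j)/s_j\bigr)$. Both are at least $g_w(s_j)X^\ast_j$; in the second case let $z\downarrow z_j$ in (2).

*Step 2. Hard instances.* A *plan to level $\zeta>0$* is a step function $\sigma$ on $[0,\zeta)$ with finitely many pieces $[y,y')$, whose value on each piece exceeds $y'$. Put $A(y)=\int_0^y dy'/\sigma(y')$.

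**Lemma A.1.** *Fix a plan and $\delta>0$. There are a finitely supported distribution of instances with feasible schedules $b^\ast$, and a scale $Z>0$, such that:*

*(i) Batteries are ideal, all sessions share one known window, and every $s_j$ is $\zeta$ or a value of $\sigma$.*

*(ii) Every scheduler has $\mathbb EJ\le Z\bigl(\int_0^\zeta e^{-A(y)}dy+\delta\bigr)$.*

*(iii) For every profile $g$,*
$$\mathbb E\sum_jg(s_j)X_j^\ast\ge Z\Bigl(\int_0^\zeta e^{-A(y)}g(\sigma(y))\,dy+e^{-A(\zeta)}\zeta g(\zeta)-\delta\Bigr).$$

*(iv) The number $n$ of sessions can be arbitrarily large. The firm capacity is a positive fraction of $n$ that depends only on the plan and $\delta$.*

The lemma is proved in Appendix B. If some scheduler guarantees $g$, then letting $\delta\to0$ shows that every plan satisfies
$$H_\sigma(\zeta):=\int_0^\zeta e^{A(\zeta)-A(y)}\bigl(1-g(\sigma(y))\bigr)dy\ \ge\ \zeta g(\zeta). \tag{4}$$

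*Step 3. Constructing the weight function.* Let $H(z)$ be the infimum of $H_\sigma(z)$ over plans to level $z$, and set $H(0)=0$. By (4), $H(s)\ge sg(s)$. Restricting plans shows that $H$ is nondecreasing.

Appending a piece of length $\Delta$ and value $s>z+\Delta$ gives
$$H(z+\Delta)\le e^{\Delta/s}H(z)+(1-g(s))\,s\,(e^{\Delta/s}-1). \tag{5}$$
Letting $s\to\infty$ shows that $H$ is 1-Lipschitz. Define
$$w(z)=\sup_{s>z}\bigl(g(s)-H(z)/s\bigr).$$
This function is nonincreasing and takes values in $[0,1]$.

Letting $\Delta\to0$ in (5) gives $H'\le1-w$ wherever $H$ is differentiable. Hence $H\le F_w$. It follows that $g(s)\le F_w(s)/s$, and that $g(s)\le w(z)+F_w(z)/s$ for all $z<s$. Thus $g\le g_w$. ∎

### B. Proof of Lemma A.1

Rescaling all reports rescales the plan and the bracketed expressions, so assume $\zeta\le1$ and $\sigma\le1$. Choose $\eta>0$ with $\sigma(y)\ge y+\eta$ for all $y$. Constants in $O(\cdot)$ depend only on the plan.

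*Step 1. Parameters.* Take $\varepsilon\le\min\{1/400,\eta/5,\zeta/10\}$ with $1/\varepsilon$ an integer, and let $p=\varepsilon^2$. Define
$$h_0=0,\qquad\sigma_i=\sigma(h_{i-1}),\qquad h_i=h_{i-1}+p\sigma_i .$$
Let $I$ be the last index with $h_I\le\zeta-5\varepsilon$. Then $1\le I\le1/(p\eta)$ and $\zeta-h_I\le6\varepsilon$. Set
$$D=6\varepsilon^{-4(I+2)},\qquad\kappa=2DI/\varepsilon,\qquad G=4\kappa^2/\varepsilon^3 .$$
These integers do not depend on $n$. Let $n$ be a large multiple of $\varepsilon^{-4(I+1)}$, and put
$$m_i=\varepsilon^{4(I+2-i)}n\ \ (1\le i\le I+1),\qquad N=\varepsilon^3m_1,$$
$$L_i=\lfloor\sigma_i\kappa\rfloor,\qquad Q_i=\lceil e^{\varepsilon m_i/4}\rceil\ \ (1\le i\le I).$$
Note that $p\sum_{i'\le i}L_{i'}\le h_i\kappa\le\kappa$.

*Step 2. The instance.* There are $I$ stages, and stage $i$ has $L_i$ slots. The stages are generated independently, as follows.

- The first slot of stage $i$ has a list of $Q_iG^{L_i-1}$ labeled vectors in $\{0,1\}^n$, with independent Bernoulli$(p)$ coordinates.
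- Each later slot of the stage keeps a uniformly random $1/G$ fraction of the previous list. The last list has $Q_i$ entries.
- The hidden set $U_i$ is a uniformly random entry of the last list.

Write $\mathcal L_t$ for the list of slot $t$. A final stage has $\kappa$ slots, and its only list entry is the all-ones vector.

The *pool* in a stage consists of the sessions outside the hidden sets of all earlier stages. Let $P_t$ consist of all $b\ge0$ such that
$$b\le\sum_{\chi\in\mathcal L_t}\mu(\chi)\,(\chi\cap\text{pool})+b'' \tag{6}$$
for some probability vector $\mu$ and some $b''\ge0$ with $|b''|\le N$. These sets satisfy Assumption 1 and have firm capacity $N$.

Let $V_i=U_i\setminus\bigcup_{i'<i}U_{i'}$, and let $V_\infty$ be the final pool. All sessions are present throughout and report $\kappa$. The true demand is $\sigma_i\kappa$ on $V_i$ and $\zeta\kappa$ on $V_\infty$.

The schedule $b^\ast$ charges $V_i$ at rate one during stage $i$, and $V_\infty$ at rate $\zeta$ during the final stage. It is feasible because $U_i$ belongs to every list of stage $i$. This gives (i) and (iv).

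Marginally, the $U_i$ are independent Bernoulli$(p)$ vectors. Therefore
$$\mathbb E|V_i|=np(1-p)^{i-1},\qquad\mathbb E|V_\infty|=n(1-p)^I. \tag{7}$$

*Step 3. Two properties of the lists.* Both of the following hold with probability tending to one as $n\to\infty$.

**(A)** Let $i\le I+1$, and let $R$ be any set of $m_i$ sessions. In each stage $i'<i$, fewer than $D$ entries have $|\chi\cap R|>(1+\varepsilon)pm_i$. If $i\le I$, fewer than $D$ entries of stage $i$ have $|\chi\cap R|>\varepsilon m_i$.

For large $n$, stage $i$ has at most $e^{\varepsilon m_i/2}$ entries. Each earlier stage thus has at most $e^{\varepsilon^4m_i/6}$ entries. By Chernoff bounds, one entry exceeds the first threshold with probability at most $e^{-\varepsilon^4m_i/3}$. It exceeds the second with probability at most $(e\varepsilon)^{\varepsilon m_i}\le e^{-\varepsilon m_i}$.

For a fixed $R$ and stage, the probability of $D$ exceptional entries is therefore at most $e^{-D\varepsilon^4m_i/6}\le e^{-n}$. A union bound over the at most $I2^n$ choices proves (A).

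**(B)** Let $i\le I$. Fix values for at most $2m_i$ coordinates, with at most $\lceil4pm_i\rceil$ ones. The fraction of the last list of stage $i$ matching these values is at most twice their Bernoulli$(p)$ probability.

That probability is at least
$$p^{4pm_i+1}(1-p)^{2m_i}\ge p\,e^{-(8\ln(1/\varepsilon)+4)\varepsilon^2m_i}\ge p\,e^{-\varepsilon m_i/7}.$$
The last list consists of $Q_i$ independent vectors, so the expected number of matches is exponential in $n$. A Chernoff bound and a union bound over at most $I3^n$ choices prove (B).

*Step 4. The scheduler cannot stay with one entry.* By averaging over random bits, it suffices to treat a deterministic scheduler.

A session becomes permanently *exposed* if it starts a slot of some stage $i\le I$ with $x_{tj}>(h_{i-1}+4\varepsilon)\kappa$. Every session in the pool of stage $i$ has demand at least $(h_{i-1}+5\varepsilon)\kappa$. So an unexposed pool session has $v_{tj}=1$.

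The scheduler's observations through a slot $t$ of stage $i$ are therefore determined by:

- the lists through slot $t$;
- the sets $U_1,\dots,U_{i-1}$;
- the coordinates of $U_i,\dots,U_I$ at exposed sessions.

Choose $\mu_t$ and $b''_t$ witnessing (6) for $b_t$, as functions of this information. Call slot $t$ a *hit* if it is not the last slot of its stage and $\mu_t(\mathcal L_{t+1})>1/\kappa$. Hits are defined only in stages $1,\dots,I$.

Suppose (A) holds and no hit occurs before slot $t$ of stage $i$. Each entry has then received total weight at most $2$ through slot $t$. Its latest slot contributes at most $1$, and each of its fewer than $\kappa$ earlier slots contributes at most $1/\kappa$. The average energy delivered to any $m_i$ sessions is thus at most
$$(1+\varepsilon)h_{i-1}\kappa+\varepsilon L_i+2DI+\frac{N\kappa}{pm_i}\le(h_{i-1}+4\varepsilon)\kappa . \tag{8}$$
The four terms come from ordinary entries of earlier stages, ordinary entries of stage $i$, exceptional entries, and firm capacity.

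By (8), fewer than $m_i$ sessions have been exposed in stage $i$. The same argument applies to earlier stages. So fewer than $2m_i$ sessions have been exposed in total.

We now bound the probability that $t$ is the first hit. Fix all lists and all hidden sets except $U_i$. The run through the choice of $\mu_t$ is a decision tree that reads the coordinates of $U_i$ at exposed sessions. This tree is defined for any vector in place of $U_i$.

Stop the tree when it has seen $\lceil4pm_i\rceil$ ones, or when it is about to read more than $2m_i$ coordinates. Let $E_t$ be the event that it stops for the first reason, or finishes with a hit at $t$. Under (A), a first hit at $t$ implies $E_t$.

Let $\mathbb P_0$ be the law in which $U_i$ is replaced by a fresh Bernoulli$(p)$ vector, independent of everything else. Under (B), each leaf of the stopped tree is at most twice as likely under the true law as under $\mathbb P_0$.

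Under $\mathbb P_0$, the coordinates read are independent Bernoulli$(p)$ variables. The first stopping rule therefore applies with probability at most $e^{-2pm_i/3}$. Also, given everything that determines $\mu_t$, the list $\mathcal L_{t+1}$ is still a uniform $1/G$ fraction of $\mathcal L_t$. Markov's inequality bounds the probability of a hit by $\kappa/G$. Consequently,
$$\mathbb P\bigl(\text{(A), (B), and the first hit is at }t\bigr)\le2e^{-2pm_i/3}+2\kappa/G .$$

There are at most $\kappa/p$ such slots, and $2\kappa^2/(pG)=\varepsilon/2$. For large $n$, with probability at least $1-\varepsilon$, property (A) holds and there is no hit.

*Step 5. Counting energy.* On this event, the list terms of (6) through stage $i$ supply any $m_{I+1}=\varepsilon^4n$ sessions with average energy at most
$$(1+\varepsilon)h_i\kappa+2DI\le(h_i+2\varepsilon)\kappa .$$
Cover $V_i$ by sets of that size. Since $V_i$ leaves the pool after stage $i$, the list terms supply it with at most $(|V_i|+\varepsilon^4n)(h_i+2\varepsilon)\kappa$ in total.

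Firm capacity supplies $O(\varepsilon n\kappa)$ overall, and $V_\infty$ receives at most $\zeta\kappa|V_\infty|$. Outside the event, the total energy is at most $n\kappa$. With $Z=n\kappa$, equation (7) and summation by parts give
$$\frac{\mathbb EJ}Z\le\sum_{i=1}^Ip(1-p)^{i-1}h_i+(1-p)^Ih_I+O(\varepsilon)=\sum_{i=1}^I(1-p)^{i-1}p\sigma_i+O(\varepsilon).$$
For the schedule $b^\ast$,
$$\frac1Z\,\mathbb E\sum_jg(s_j)X_j^\ast\ge\sum_{i=1}^I(1-p)^{i-1}p\sigma_ig(\sigma_i)+(1-p)^I\zeta g(\zeta)-\frac1\kappa .$$

Finally, $p\sigma_i=h_i-h_{i-1}$. Since $\sigma$ has finitely many pieces, $A(h_i)=ip+O(p)$, and hence $(1-p)^i=e^{-A(h_i)}+O(p)$. The two sums are thus within $O(\varepsilon)$ of the integrals in (ii) and (iii), uniformly in $g$. Take $\varepsilon$ small enough. ∎

### C. Proof of Theorem IV.2

Fix an optimal schedule $b^\ast$, with states $x^\ast$.

*Step 1. A comparison for one battery.* If numbers $a_t\ge0$ satisfy $b_{tj}\ge\min\{v_{tj},a_t\}$ for all $t$, then
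$$X_j\ge\sum_t\min\{a_t,b^\ast_{tj}\}. \tag{9}$$

This is immediate unless some slot has $b_{tj}<\min\{a_t,b^\ast_{tj}\}$. In the last such slot,
$$b_{tj}=u_{tj}(x_{tj})<b^\ast_{tj}\le u_{tj}(x^\ast_{tj}),$$
so $x_{tj}>x^\ast_{tj}$. Assumption 2 then gives $x_{t+1,j}\ge x^\ast_{tj}+u_{tj}(x^\ast_{tj})\ge x^\ast_{t+1,j}$. Adding the later slots proves (9).

*Step 2. Polymatroidal networks.* Define
$$\mathrm{rk}_t(v)=\max\{|b|:b\in P_t,\ b\le v\}.$$
We use three facts from Edmonds [23].

- We have $\mathrm{rk}_t(v)=\min_A\{f_t(A)+v(A^c)\}$.
- The function $\mathrm{rk}_t$ is submodular on $\mathbb R_+^n$.
- For distinct positive weights, the maximum-weight point of $P_t\cap[0,v]$ gives total $\mathrm{rk}_t(v|_S)$ to every prefix $S$ of the order by decreasing weight.

By the first fact, $\mathrm{rk}_t$ is concave. Together with the second, this shows that $\partial_t(d\mid v):=\mathrm{rk}_t(v+d)-\mathrm{rk}_t(v)$ is nonincreasing in $v$ for every $d\ge0$. The first fact also gives $\partial_t(\beta e_j\mid v)=\min\{\beta,\partial_t(e_j\mid v)\}$ for $\beta\in[0,1]$, where $e_j$ is the $j$th unit vector.

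By the third fact, a session $j$ with predecessor set $S$ receives $\min\{v_{tj},a\}$, where its *offer* is $a=\partial_t(e_j\mid v_t|_S)$. In particular, it is unaffected by sessions later in the order.

Let $v_t^S$ be the acceptance vector when the algorithm runs on $S$ alone, extended by zeros. We claim that
$$v_t^{S\setminus j}\le v_t^S . \tag{10}$$
Suppose inductively that every session in $S\setminus j$ has received at least as much energy in the run without $j$. Then (10) holds in slot $t$, so every offer is at least as large in that run. The update $\min\{x+u(x),x+a\}$ is nondecreasing in $x$ and $a$, which completes the induction.

Let $S_y=\{j:\xi_j<y\}$ and $\Phi(y)=\mathbb E\sum_{j\in S_y}X_j$. Then
$$\Phi(y)=\int_0^y\sum_j\mathbb E[X_j\mid\xi_j=y']\,dy' .$$
The run on $S_y\setminus j$ does not depend on $\xi_j$. So (9) and (10) give
$$\mathbb E[X_j\mid\xi_j=y]\ge\mathbb E\sum_t\partial_t\bigl(b^\ast_{tj}e_j\mid v_t^{S_y\setminus j}\bigr)\ge\mathbb E\sum_t\partial_t\bigl(b^\ast_{tj}e_j\mid v_t^{S_y}\bigr).$$

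For every $v$,
$$\sum_j\partial_t(b^\ast_{tj}e_j\mid v)\ge\partial_t(b_t^\ast\mid v)\ge|b_t^\ast|-\mathrm{rk}_t(v).$$
Moreover, $\sum_t\mathrm{rk}_t(v_t^{S_y})=\sum_{j\in S_y}X_j$. Hence $\Phi'\ge J^\star-\Phi$ almost everywhere. Since $\Phi(0)=0$, we obtain $\Phi(1)\ge(1-1/e)J^\star$. This proves (a).

*Step 3. Prices in dimension $k$.* Since $0\in\operatorname{int}K_t$, the subdifferential sum and chain rules [24, Thms. 23.8, 23.9] give a multiplier $\lambda_t\in\mathbb R^k$. With $\theta_t=M_t^\top\lambda_t$, the action $b_t$ maximizes $\theta_t\cdot b$ over $P_t$ and maximizes $(\omega-\theta_t)\cdot b$ over $[0,v_t]$. If $b_t=v_t$, we take $\lambda_t=0$.

It follows that $b_{tj}=v_{tj}$ whenever $\omega_j>\theta_{tj}$. By down-closedness, we also have $\omega\cdot b_t\ge\theta_t\cdot b_t\ge\theta_t^+\cdot b_t^\ast$. Define
$$\varphi_{tj}(\lambda)=(1-\omega_j)\,\mathbf 1\{\omega_j>(M_t^\top\lambda)_j\}.$$
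Applying (9) with $a_t=\mathbf 1\{\omega_j>\theta_{tj}\}$ yields
$$\sum_jX_j=\sum_j(1-\omega_j)X_j+\sum_t\omega\cdot b_t\ge\sum_{t,j}b^\ast_{tj}\bigl(\varphi_{tj}(\lambda_t)+\theta_{tj}^+\bigr).$$

For each fixed real $\theta$, direct integration gives
$$\mathbb E\bigl[(1-\omega_j)\mathbf 1\{\omega_j>\theta\}\bigr]+\theta^+\ge1-1/e .$$
For fixed $\lambda$, put $W_t(\lambda)=\sum_jb^\ast_{tj}\bigl(\mathbb E\varphi_{tj}(\lambda)-\varphi_{tj}(\lambda)\bigr)$. On every sample path,
$$\sum_jX_j\ge(1-1/e)J^\star-\sum_tW_t(\lambda_t). \tag{11}$$

*Step 4. Uniform control of the prices.* The multiplier $\lambda_t$ may depend on all the lottery draws. We therefore bound $\overline W_t=\sup_\lambda|W_t(\lambda)|$.

We use a standard consequence of chaining and the VC covering bound [25, Secs. 2.2, 2.6]. If a family $\mathcal F$ of subsets of a finite set has VC dimension at most $d$, where $d\ge1$, and the $\epsilon_j$ are independent uniform signs, then
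$$\mathbb E\max_{S\in\mathcal F}\Bigl(\sum_{j\in S}\epsilon_ja_j\Bigr)^2\le C_0\,d\sum_ja_j^2$$
for all real $a_j$, with an absolute constant $C_0$.

Given $\omega$, the sets $\{j:\omega_j>(M_t^\top\lambda)_j\}$ are cut out by homogeneous halfspaces in $\mathbb R^{k+1}$. Their VC dimension is at most $k+1$. Symmetrization and $b^\ast_{tj}\le1$ give
$$\mathbb E\overline W_t^2\le4C_0(k+1)|b_t^\ast| .$$

If $b_t\ne v_t$, then $|b_t|\ge N$, since otherwise some coordinate could be increased. Thus $\mathbb P(b_t\ne v_t)\le\mathbb E|b_t|/N$. Also,
$$W_t(\lambda_t)\le W_t(0)+2\overline W_t\mathbf 1\{b_t\ne v_t\},\qquad\mathbb EW_t(0)=0 .$$
Two applications of Cauchy–Schwarz give
$$\sum_t\mathbb EW_t(\lambda_t)\le C\sqrt{k/N}\sum_t\sqrt{|b_t^\ast|\,\mathbb E|b_t|}\le C\sqrt{k/N}\,J^\star .$$
Together with (11), this proves (b).

*Step 5. High dimension.* Apply Lemma A.1 with $\sigma\equiv\Lambda>1$, $\zeta=1$ and $g\equiv1$. Up to an arbitrarily small error, every scheduler has ratio at most
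$$\frac{\Lambda(1-e^{-1/\Lambda})}{\Lambda(1-e^{-1/\Lambda})+e^{-1/\Lambda}}=\rho(\Lambda), \tag{12}$$
which tends to $1/2$ as $\Lambda\to\infty$. These networks have dimension $n$: take $M_t$ to be the identity and $K_t=P_t-\mathbb R_+^n$. Part (iv) of the lemma bounds $n/N$, which proves (c). ∎

### D. Proof of Theorem IV.3

*Step 1. Sessions.* Fix integers $q,B\ge2$. Take a complete $q$-ary tree of depth $q$, and number its $m=q^q$ leaves from left to right. Leaf $\ell$ represents $B^{m-\ell}$ vehicles of demand $B^\ell$ each. Every leaf thus has total demand $E=B^m$.

Time is divided into one period per node, in depth-first preorder. The period of node $\nu$ has $B^{\ell(\nu)}$ slots, where $\ell(\nu)$ is the last leaf below $\nu$. All vehicles arrive at time zero and depart at the end of their leaf's period. None of this is random.

*Step 2. Supply.* Each internal node independently marks one uniformly random child. A node is *active* if neither it nor any ancestor is marked. Supply is spread evenly within each period, with the following totals.

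- An active internal node supplies the total demand below one child.
- An active leaf supplies $E$.
- Every other node supplies nothing.

Offline, each active internal node fills the leaves below its marked child, and each active leaf fills itself. The periods are long enough to respect the charger limits. Hence $J^\star=mE$.

*Step 3. Online energy.* During the period of $\nu$, the leaves to its left have departed. Call energy delivered to leaves on its right *leakage*. The charger limits bound it by
$$\sum_{\ell>\ell(\nu)}B^{m-\ell}B^{\ell(\nu)}\le E/(B-1).$$
There are at most $2m$ nodes, so total leakage is at most $2mE/(B-1)$.

For an active internal node $\nu$, consider the non-leakage energy held below $\nu$ at the end of its period. Let $Y_d$ be the expected sum of this quantity over active nodes of depth $d$.

The mark chosen by $\nu$ is independent of everything observed by the end of its period. In expectation, a $1/q$ share of this energy lies below the marked child. Those leaves receive no further non-leakage energy. With $a=1-1/q$, the expected supply at depth $d$ is $a^dmE/q$. Setting $Y_{-1}=0$, we get
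$$Y_d\le aY_{d-1}+a^dmE/q,\qquad\text{so}\qquad Y_d\le(d+1)a^dmE/q .$$

Active leaves receive at most $a^qmE$ in expectation. Since $\sum_{d=0}^{q-1}(d+1)a^d=q^2(1-2a^q)$,
$$\frac{\mathbb EJ}{J^\star}\le\frac1{mE}\sum_{d=0}^{q-1}\frac{Y_d}q+a^q+\frac2{B-1}\le1-a^q+\frac2{B-1}.$$
Let $q,B\to\infty$.

To ensure $\gamma_t\ge N$, multiply all vehicle counts and supplies by a large integer and add $N$ to every slot. The horizon is unchanged. The extra energy, at most $NT$, can be counted as leakage and is negligible. ∎

### E. Proofs of the Corollaries

*Corollary V.1.* For $0\le z<1$, apply (4) with $\zeta=1$ to the plan equal to $1$ on $[0,z)$ and to $\Lambda$ on $[z,1)$. Letting $\Lambda\to\infty$ gives
$$(1-c)e^z\ge r+(1-r)z .$$
This extends to $z=1$ by continuity. Taking $z=0$ gives $c+r\le1$, so $r\le1/2$. Taking $z=z_0:=(1-2r)/(1-r)$ gives (3).

Conversely, assume equality in (3) and take the stated $w$. It first equals $r$ at $z_0$. We have
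$$1-w\ge1-c=(1-r)e^{-z_0}\ge(1-r)(1-z_0)=r$$
and $w\ge r$. Hence $g_w\ge r$ everywhere.

Also, $F_w(z)+w(z)$ equals $c$ on $[0,z_0]$ and increases afterward. Finally, $F_w(1)=(c-r)+(1-r)(1-z_0)=c$. Thus $g_w(1)=c$. ∎

*Corollary V.2.* The instances behind (12) have $s_j\in\{1,\Lambda\}$, so no scheduler exceeds $\rho=\rho(\Lambda)$.

For achievability, take $w(z)=\bigl(1-(1-\rho)e^{z/\Lambda}\bigr)^+$. Until $w$ reaches zero, $F_w(z)=(1-\rho)\Lambda(e^{z/\Lambda}-1)$. It follows that $w(z)+F_w(z)/\Lambda\ge\rho$ for all $z$, and that $F_w(1)=\rho$. Since $F_w$ is convex, $F_w(s)/s\ge\rho$ for $s\ge1$. Therefore $g_w\ge\rho$ on $[1,\Lambda]$.

For unrestricted reports, let $\Lambda\to\infty$ in (12) and use $w\equiv1/2$. ∎

*Corollary V.3.* Suppose $c+r\le1$. With probability $2r$, run the myopic scheduler. Otherwise play the coordinatewise minimum of $y_t$ and $v_t$, which gives each well-advised session exactly $X_j^\ast$. The mixture credits well-advised sessions at rate $1-r\ge c$ and all others at rate $r$.

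For the converse, use the instance of Appendix B with $\sigma\equiv\Lambda$ and $\zeta=1$. Suggest $y_t=0$ before the final stage and $y_t=b_t^\ast$ during it. The bound in Lemma A.1(ii) is unaffected, because it allows $V_\infty$ to be fully charged. Every session of $V_\infty$ is well advised. The computation giving (4) then yields $(1-r)\Lambda(e^{1/\Lambda}-1)\ge c$. Let $\Lambda\to\infty$. ∎

## References

[1] T. Li and C. Sun, "Out-of-distribution-aware electric vehicle charging," arXiv:2311.05941.

[2] Z. J. Lee *et al.*, "Adaptive charging networks: A framework for smart electric vehicle charging," *IEEE Trans. Smart Grid*, vol. 12, no. 5, 2021.

[3] Z. J. Lee, T. Li, and S. H. Low, "ACN-Data: Analysis and applications of an open EV charging dataset," *ACM e-Energy*, 2019.

[4] T. Li, Y. Lin, S. Ren, and A. Wierman, "Beyond black-box advice: Learning-augmented algorithms for MDPs with Q-value predictions," arXiv:2307.10524.

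[5] B. Alinia, M. H. Hajiesmaili, Z. J. Lee, N. Crespi, and E. Mallada, "Online EV scheduling algorithms for adaptive charging networks with global peak constraints," *IEEE Trans. Sustainable Computing*, 2022.

[6] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low, "Smoothed least-laxity-first algorithm for EV charging," arXiv:2102.08610.

[7] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," *STOC*, 1990.

[8] A. Mehta, A. Saberi, U. V. Vazirani, and V. V. Vazirani, "AdWords and generalized online matching," *J. ACM*, vol. 54, no. 5, 2007.

[9] R. Eghbali and M. Fazel, "Designing smoothing functions for improved worst-case competitive ratio in online optimization," *NeurIPS*, 2016.

[10] Y. Feng and R. Niazadeh, "Batching and optimal multistage bipartite allocations," *Management Science*, 2025.

[11] R. Udwani, "Adwords with unknown budgets and beyond," arXiv:2110.00504.

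[12] S. Albers and S. Schubert, "Optimal algorithms for online b-matching with variable vertex capacities," *APPROX*, 2021.

[13] V. V. Vazirani, "Towards a practical, budget-oblivious algorithm for the Adwords problem under small bids," *FSTTCS*, 2023.

[14] J. Liang, Z. G. Tang, Y. E. Xu, Y. Zhang, and R. Zhou, "On the perturbation function of Ranking and Balance for weighted online bipartite matching," arXiv:2210.10370.

[15] G. Aggarwal, G. Goel, C. Karande, and A. Mehta, "Online vertex-weighted bipartite matching and single-bid budgeted allocations," *SODA*, 2011.

[16] N. R. Devanur, K. Jain, and R. D. Kleinberg, "Randomized primal-dual analysis of RANKING for online bipartite matching," *SODA*, 2013.

[17] T. Ebenlendr and J. Sgall, "A lower bound for scheduling of unit jobs with immediate decision on parallel machines," *WAOA*, 2008.

[18] Y. Feng, Z. G. Tang, K. Wang, and X. Wu, "Online matching in convex bipartite graphs," arXiv:2609.05057.

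[19] B. Jin and W. Ma, "Online bipartite matching with advice: Tight robustness-consistency tradeoffs for the two-stage model," arXiv:2206.11397.

[20] D. Choo, B. Jin, and Y. Shin, "Learning-augmented online bipartite fractional matching," arXiv:2505.19252.

[21] A. Lindermayr, N. Megow, and L. Paul, "Consistency-robustness tradeoffs for online bipartite allocation with multiple stages," arXiv:2609.15837.

[22] A. Elenter, S. Angelopoulos, C. Dürr, and Y. Lefki, "Overcoming brittleness in Pareto-optimal learning-augmented algorithms," *NeurIPS*, 2024.

[23] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[24] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[25] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
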